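# CRITICAL DIMENSIONS IN THE ASYMPTOTIC THEORY OF SAMPLED GENERALIZED EQUATIONS AND STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and Rockafellar derived limit distributions for solutions of sampled generalized equations when the sampled function has a square-integrable Lipschitz constant. We keep their other assumptions, but suppose that this function is Lipschitz only in $p$-th mean, $p>1$, and has an envelope with finite $q$-th moment, $1\le q\le2$. With $n$ unknowns, their limit theorem is valid for all consistent solutions exactly when $p>n$, and for some solutions exactly when $p>n-1$. For $p\le n-1$, a smooth equation with bounded noise can have a unique root that converges arbitrarily slowly. For stochastic programs with quadratic growth on a fixed compact convex set, under the same conditions on the gradient, the theorem is valid for optimal solutions exactly when $4(p-1)\ge(n-2)(2-q)$, and for some local minimizers exactly when $4(p-1)\ge(n-3)(2-q)$. Beyond these two limits we find the worst rates up to logarithmic factors. For $p=2$ and $q=1$ the four critical dimensions are 1, 2, 6 and 7.

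**Keywords:** generalized equations, stochastic programs, central limits, moment conditions, counterexamples.

## 1. Introduction

A constrained statistical estimate, or a stationary point of a sampled optimization problem, is often a solution $\mathbf x^\nu\in\mathbb R^n$ of a generalized equation

$$0\in\bar{\mathbf f}^\nu(x)+N(x),\qquad \bar{\mathbf f}^\nu(x)=\frac1\nu\sum_{i=1}^\nu f(x,\mathbf s_i).\tag{1.1}$$

Let $x^*$ be a zero of $F=E\mathbf f+N$. Under invertibility assumptions on $F$, King and Rockafellar [9, Theorem 2.7] proved that consistent solutions satisfy

$$\sqrt\nu\,[\mathbf x^\nu-x^*]\underset{\mathcal D}{\longrightarrow}DF^{-1}(0|x^*)(-\mathbf w),\tag{1.2}$$

where $DF^{-1}$ is a contingent derivative and $\mathbf w$ is centered normal with covariance $\operatorname{cov}f(x^*,\mathbf s_1)$. Their assumption P.4 is that on a neighborhood $U$ of $x^*$,

$$E\sup_{x\ne x'}\frac{|f(x,\mathbf s_1)-f(x',\mathbf s_1)|^2}{|x-x'|^2}<\infty .$$

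For consistency, in their condition (3.5), they ask only for an integrable envelope $\sup_U|f(\cdot,\mathbf s_1)|$.

We ask how much of the gap between these hypotheses is needed for (1.2), and in particular whether the supremum may be taken outside the expectation. Writing $\|\cdot\|_p$ for the $L^p$ norm, we replace P.4 by

$$\text{L}(p):\ \ \|f(x,\mathbf s_1)-f(x',\mathbf s_1)\|_p\le a|x-x'|\quad\forall x,x'\in U,$$

$$\text{E}(q):\ \ E\sup_{x\in U}|f(x,\mathbf s_1)|^q<\infty,$$

where $a$ is a constant, $1<p<\infty$ and $1\le q\le2$. For $p\le2$ these conditions are weaker than those of [9].

In stochastic programming, $f=\nabla h$ and $N$ is the normal cone mapping $N_C$. Then (1.1) is the first-order condition for

$$\text{minimize }\ \bar{\mathbf h}^\nu(x)=\frac1\nu\sum_{i=1}^\nu h(x,\mathbf s_i)\ \text{ over }x\in C.\tag{1.3}$$

Here we take $C$ compact and convex, and assume that $E\mathbf h$ grows quadratically on $C$ away from $x^*$.

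The answer depends on the dimension and on which solutions are meant. Each condition below is necessary and sufficient for (1.2) to hold throughout the class of problems specified in Section 2 (first two rows) or Section 4 (last two rows).

| Solutions | Condition | For $p=2$, $q=1$ |
|---|---|---|
| all consistent solutions of (1.1) | $p>n$ | $n=1$ |
| some solutions of (1.1) | $p>n-1$ | $n\le2$ |
| all optimal solutions of (1.3) | $4(p-1)\ge(n-2)(2-q)$ | $n\le6$ |
| some local minimizers of (1.3) | $4(p-1)\ge(n-3)(2-q)$ | $n\le7$ |

Each counterexample is one fixed problem, in which the failure occurs almost surely for all large $\nu$. In the first two rows convergence can be arbitrarily slow. In the last two it retains a power rate. For instance, when $p=2$, $q=1$ and $n\ge7$, the worst rate for optimal solutions is $\nu^{-1/(n-4)}$, up to logarithms. The examples for the first three rows have nonsingular covariance at $x^*$, while the example for the last row has zero covariance.

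The main device in the first two examples is that a rare observation can anticipate where the solution will lie, and can alter the equation there at almost no cost in L($p$). To displace a minimizer it must also alter the objective value, and this forces a trade-off between slope and curvature. Section 2 gives the positive results for generalized equations, and Section 3 shows that they cannot be improved. Section 4 treats stochastic programs. The probabilistic inequalities we use are stated in the Appendix.

The classical conditions of Huber [7] and van der Vaart [16, Theorem 5.21] keep a supremum inside the expectation. Pointwise moment conditions of order greater than the dimension, used through Kolmogorov's criterion, are a basic tool of Ibragimov and Has'minskii [8]. Sufficiency in the first row is a routine application of that method. For unconstrained minimizers the case $q=2$ corresponds to [16, Theorem 5.23]; see also Pollard [13]. Convexity of the sampled functions is another substitute for P.4 (Hjort and Pollard [6], Brunel [2]). The condition $\sup_xE|\nabla f(x,\mathbf s_1)|^2<\infty$ is used for the asymptotic normality of sample solutions in a preprint version of Davis, Drusvyatskiy and Jiang [4, Assumption B]. Section 3 shows that it does not suffice when $n\ge2$. Tian and Royset [15] use sample-dependent features at small scales to refute uniform laws of large numbers for subdifferentials. In our examples the uniform law holds, and it is the rate that fails.

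## 2. General Theory

Let $B$ be the closed unit ball. We normalize so that $x^*=0$ and $U=2B$, and we regard $F$ as empty outside $U$. The letter $K$ denotes constants that may change from line to line.

**Probabilistic Assumptions.** In addition to L($p$) and E($q$):

P.1 $f:U\times S\to\mathbb R^m$ is continuous in $x$ and measurable in $s$.

P.2 The observations $\mathbf s_i$ are independent, with a common law.

P.3 $E|f(0,\mathbf s_1)|^2<\infty$.

The contingent derivative $DF^{-1}(0|0)(y)$ is the set of $x$ such that $(x,y)=\lim_j t_j^{-1}(x_j,y_j)$ for some $t_j\downarrow0$ and $y_j\in F(x_j)$. The next assumptions follow from M.2–4 of [9].

**Analytical Assumptions.**

M.1 The graph of $N$ is closed.

M.2 $F$ is *subinvertible*: on some ball $\varepsilon B$ there is a multifunction $G$ with compact graph and nonempty convex values such that $0\in G(0)$ and $G(y)\subset F^{-1}(y)$.

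M.3 Each set $DF^{-1}(0|0)(y)$ has at most one element.

**Lemma 2.1.** *Under M.2–3, $DF^{-1}(0|0)$ is a continuous, positively homogeneous function $u:\mathbb R^m\to\mathbb R^n$. There is a constant $\lambda$ such that $|u(y)|\le\lambda|y|$ and, as $(x,y)\to0$ in the graph of $F$,*

$$|x|\le\lambda|y|,\qquad x=u(y)+o(|y|).\tag{2.1}$$

*Moreover, $G(y)\subset u(y)+o(|y|)B$ as $y\to0$.*

**Proof.** Suppose points $(x_j,y_j)\to0$ of the graph had $|x_j|>j|y_j|$. A cluster point of $(x_j,y_j)/|x_j|$ would put a unit vector in $DF^{-1}(0|0)(0)$. This set contains $0$, so M.3 would fail. The bound in (2.1) follows.

In particular, $0$ is isolated in $F^{-1}(0)$, so the convex set $G(0)$ equals $\{0\}$. By compactness of its graph, $G(y)$ shrinks to $0$ as $y\to0$. For fixed $y$ and small $t$, the set $t^{-1}G(ty)$ thus lies in $\lambda|y|B$. Hence $u(y)$ exists and lies in that ball. The graph of $u$ is a closed cone, which now gives continuity and homogeneity.

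Finally, if $(x_j,y_j)\to0$ in the graph of $F$ with $y_j\neq0$, then $(x_j,y_j)/|y_j|$ is bounded and all its cluster points have the form $(u(y),y)$. This proves both expansions. □

Put $\Delta^\nu=\bar{\mathbf f}^\nu-E\mathbf f$ and $\mathbf w^\nu=\sqrt\nu\,\Delta^\nu(0)$. Equation (1.1) reads $-\Delta^\nu(x)\in F(x)$. We call a sequence of random vectors $\mathbf x^\nu$ *standard* if

$$\sqrt\nu\,\mathbf x^\nu-u(-\mathbf w^\nu)\to0\quad\text{in probability}.$$

By P.3 and the central limit theorem, a standard sequence satisfies (1.2).

By E($q$) and the strong law in the space of continuous functions on $U$ [11, Chapter 7],

$$\sup_U|\Delta^\nu|\to0\quad\text{a.s.}\tag{2.2}$$

By L($p$) and Proposition A1, there is $\theta>0$ such that

$$\|\Delta^\nu(x)-\Delta^\nu(x')\|_p\le K\nu^{-\theta}|x-x'|.\tag{2.3}$$

Part (b) of the next theorem gains one dimension because a fixed point theorem needs accurate information only on a sphere. Restriction to spheres is used for a similar purpose in the theory of Sobolev mappings; cf. Manfredi [12].

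**Theorem 2.2.** *(Asymptotic Distributions.) Assume P.1–3, L($p$), E($q$) and M.1–3.*

*(a) If $p>n$, every measurable sequence of solutions of (1.1) that tends to $0$ in probability is standard.*

*(b) If $p>n-1$, there is a standard sequence that solves (1.1) with probability tending to one.*

**Proof.** (a) Apply Proposition A2 on $B$ to the function $v\mapsto r^{-1}[\Delta^\nu(rv)-\Delta^\nu(0)]$. By (2.3), its supremum has $L^p$ norm at most $K\nu^{-\theta}$. A union bound over the $O(\log\nu)$ dyadic radii $r\in[\nu^{-1/2},1]$ gives

$$|\Delta^\nu(x)-\Delta^\nu(0)|\le o_P(1)\,(|x|+\nu^{-1/2})\quad\text{uniformly on }B.$$

By (2.1) and (2.2), $|\mathbf x^\nu|\le\lambda|\Delta^\nu(\mathbf x^\nu)|$ with probability tending to one. Therefore $\mathbf x^\nu=O_P(\nu^{-1/2})$, and $\sqrt\nu\,\Delta^\nu(\mathbf x^\nu)=\mathbf w^\nu+o_P(1)$. The expansion in (2.1) gives the result.

(b) Fix $M,\delta>0$. Take a finite $\delta/2$-net of $\lambda MB$, and let $\Sigma$ be the union of the spheres of radius $\delta$ about its points. Proposition A2, with $d=n-1$, gives

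$$\sup_{v\in\Sigma}\big|\sqrt\nu\,\Delta^\nu(v/\sqrt\nu)-\mathbf w^\nu\big|=o_P(1).\tag{2.4}$$

Suppose $|\mathbf w^\nu|\le M$. Let $D$ be the ball of radius $\delta$ about a net point within $\delta/2$ of $u(-\mathbf w^\nu)$, and set

$$T(v)=\sqrt\nu\,G\big(-\Delta^\nu(v/\sqrt\nu)\big).$$

Outside an event of vanishing probability, $T$ is defined on all of $D$, by (2.2), and maps $\partial D$ into $D$, by (2.4) and Lemma 2.1. It has compact graph and nonempty convex values.

Let $\Pi$ be the projection onto $D$. Kakutani's theorem on a large ball gives a point $v\in T(\Pi v)$. If $v\notin D$, then $\Pi v\in\partial D$ and so $v\in D$, a contradiction. Thus $v\in D\cap T(v)$, and $v/\sqrt\nu$ solves (1.1).

Since $M$ and $\delta$ are arbitrary, the distance from $u(-\mathbf w^\nu)/\sqrt\nu$ to the solution set is $o_P(\nu^{-1/2})$. That set is closed and measurable [9, Proposition 2.1]. When it is nonempty we select a nearest point measurably [14, Chapter 14]. □

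## 3. Counterexamples for Estimating Equations

In this section $N\equiv\{0\}$ and $E\mathbf f(x)=x$, so all the analytical assumptions of [9] hold. The noise $f(x,s)-x$ will be uniformly bounded, so E(2) holds. All roots then lie in a fixed ball, and (2.2) on that ball shows that they tend to $0$ uniformly, almost surely. The space $S$ will be countable, so all selections are measurable.

Fix any sequence of positive numbers $\varepsilon_\nu\to0$. Enlarging it, we may suppose $\varepsilon_\nu\ge\nu^{-1/4}$. Hoeffding's inequality and the Borel–Cantelli lemma then give the following fact:

(H) Averages of $\nu$ independent, centered, uniformly bounded vectors are almost surely $o(\varepsilon_\nu)$, even if the summands depend on $\nu$.

Each observation will carry a positive integer $\mathbf k_i$, its *level*. In a sample of size $\nu$, we call an observation *rare* if $\mathbf k_i\ge\nu^4$.

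**Lemma 3.1.** *The law of the levels can be chosen so that, almost surely for all large $\nu$, there are at least $6\nu\varepsilon_\nu$ rare observations and their levels are distinct.*

**Proof.** Choose $\nu_1<\nu_2<\cdots$ with $7\varepsilon_\nu\le2^{-j-1}$ for $\nu\ge\nu_j$. Let $\pi$ be the mixture, with weights $2^{-j}$, of the uniform laws on $\{1,\dots,2\nu_{j+1}^4\}$. For $\nu_j\le\nu<\nu_{j+1}$, an observation is rare with probability at least $2^{-j-1}\ge7\varepsilon_\nu$. The count follows from (H).

The masses $\pi_k$ are nonincreasing, so $\pi_k\le1/k$. The probability that some two rare observations share a level is therefore at most $\nu^2\sum_{k\ge\nu^4}\pi_k^2\le\nu^{-2}$, which is summable. □

We also need a discrete form of the classical fact that points in $\mathbb R^d$, $d\geq 2$, have zero $d$-capacity; see [5] for background on capacity.

**Lemma 3.2.** *Let $d\ge2$ and $\delta,\eta>0$. There are a finite symmetric set $V\subset\{v\in\mathbb R^d:\delta/2\le|v|\le\delta\}$ and a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ with the following properties. It equals $1$ near $0$, vanishes for $|y|\ge\delta/4$, and satisfies $|y||\nabla\chi(y)|\le1$. If $\mathbf v$ is uniform on $V$ and $\omega(y)=|\nabla\chi(y)|+|y||\nabla^2\chi(y)|$, then*

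$$\sup_y\|\omega(y-\mathbf v)\|_d\le\eta.$$

**Proof.** Let $\phi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For large $L$ put

$$\chi(y)=\phi\big(L^{-1}\log(\delta/(4|y|))\big).$$

Then $\omega(y)\le K/(L|y|)$, and $\omega$ vanishes unless $e^{-L}\le4|y|/\delta\le1$. Hence $\int\omega^d\le KL^{1-d}$. For large $L$, the required bound holds with $\eta/2$ when $\mathbf v$ is uniform on the whole shell $\delta/2\le|v|\le\delta$.

The translates of $\omega^d$ are uniformly bounded and equicontinuous, so their Riemann sums over the shell converge uniformly. We take for $V$ the points of a sufficiently fine cubic lattice that lie in the shell. □

**Theorem 3.3.** *(A Unique Root with Arbitrarily Slow Convergence.) Let $n\ge3$. There is a function $f:\mathbb R^n\times S\to\mathbb R^n$, of class $C^\infty$ in $x$, that satisfies P.1–3 and L($n-1$), with $E\mathbf f(x)=x$, bounded noise and nonsingular covariance at $0$, such that $\bar{\mathbf f}^\nu$ has exactly one root $\mathbf x^\nu$ for every sample, and almost surely $|\mathbf x^\nu|\ge\varepsilon_\nu$ for all large $\nu$.*

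**Proof.** Put $d=n-1$ and write $x=(t,y)\in\mathbb R\times\mathbb R^d$. An observation is $s=(k,v,\beta)$. The level $k$ is drawn as in Lemma 3.1. Given $k$, the vector $v$ is uniform on a finite set $V_k$. The vector $\beta=(\beta_0,\beta')$ is independent of both and uniform on $\{\pm1\}^n$.

We construct $V_k$ and $\chi_k$ recursively, and let $\rho_k>0$ be a radius with $\chi_k=1$ on $\rho_kB$. Let $Z_k$ be the finite set of all sums of at most $k$ vectors from $\{\pm1\}^d$ and at most $k$ vectors from $V_1\cup\dots\cup V_{k-1}$, repetitions allowed. Choose $\delta_k\in(0,1]$ with

$$\delta_k\le\rho_l/l\quad(l<k),\qquad 2\delta_k\le|z|\quad(0\ne z\in Z_k).$$

Take $V_k$ and $\chi_k$ from Lemma 3.2, with $\delta=\delta_k$ and $\eta=1/(k^2|Z_k|)$. Define

$$g(y,s)=1-\prod_{\mu=1}^k\prod_{z\in Z_k}\big[1-\chi_k(\mu y-z-v)\big]\in[0,1].$$

Since $|z+v|\ge\delta_k/2$, we have $g(0,s)=0$. Also

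$$|\nabla g(y,s)|\le\sum_{\mu,z}\mu\,|\nabla\chi_k(\mu y-z-v)|,$$

and conditionally on $k$ the right side has $L^d$ norm at most $1$. The conditional mean $g_k(y)=E[g(y,\mathbf s)\mid\mathbf k=k]$ is therefore a smooth function with $|\nabla g_k|\le1$ and $0\le g_k(y)\le|y|$. Set

$$f(t,y,s)=\big(t-\beta_0-g(y,s)+g_k(y),\ \ y-\beta'-v\big).$$

Its mean is $x$, its noise is bounded, and its covariance at $0$ dominates the identity. Integrating the derivative along segments and applying Minkowski's inequality gives L($d$).

The sampled system is triangular. Its only root is

$$\mathbf y^\nu=\frac1\nu\sum_i(\beta_i'+\mathbf v_i),\qquad \mathbf t^\nu=\frac1\nu\sum_i\big[\beta_{0i}+g(\mathbf y^\nu,\mathbf s_i)-g_{\mathbf k_i}(\mathbf y^\nu)\big].$$

Take $\nu$ large enough for Lemma 3.1, and let $\mathbf s_i$ be rare, of level $k\ge\nu$. No other observation has that level. Hence $\nu\mathbf y^\nu=z+\mathbf v_i+e$, where $z\in Z_k$ collects all the sign vectors and the $\mathbf v_j$ of lower level, and $e$ collects the $\mathbf v_j$ of higher level. We have $|e|\le\nu\rho_k/k\le\rho_k$.

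The factor with $\mu=\nu$ and this $z$ therefore vanishes, so $g(\mathbf y^\nu,\mathbf s_i)=1$. Since $g\ge0$ for the other observations, (H) gives

$$\mathbf t^\nu\ge6\varepsilon_\nu-\Big|\frac1\nu\sum_i\beta_{0i}\Big|-|\mathbf y^\nu|\ge\varepsilon_\nu$$

for all large $\nu$. □

At $p=n$ a standard root exists, by Theorem 2.2(b). Other roots may still converge arbitrarily slowly, even when $f$ is a gradient. The next example thus also applies to the Kuhn–Tucker points studied in [9, Section 3].

**Theorem 3.4.** *(Stationary Points with Arbitrarily Slow Convergence.) Let $n\ge2$. There is a function $h$, of class $C^\infty$ in $x$, with $E\mathbf h(x)=\frac12|x|^2$, such that $f=\nabla h$ satisfies P.1–3 and L($n$), has bounded noise, and has identity covariance at $0$. Almost surely, for all large $\nu$, the function $\bar{\mathbf h}^\nu$ has a stationary point with $|x|>\varepsilon_\nu$.*

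**Proof.** Let $s=(k,v,\beta,\sigma)$. Here $k,v,\beta$ are drawn as before, with new sets $V_k\subset\mathbb R^n$, and $\sigma$ is an independent fair sign. We take

$$h(x,s)=\tfrac12|x|^2-\beta^Tx+\sigma g(x,k,v),$$

and construct $g$ by recursion on $k$.

A *task* at level $k$ is a triple $\tau=(\nu,H,\sigma_\tau)$, where $\nu\le k$, $\sigma_\tau=\pm1$, and $H$ is a vector field of the form

$$H(x)=x-\frac1\nu\sum_{i=1}^\nu\beta_i+\frac1\nu\sum_{i\in I}\sigma_i\nabla g(x,k_i,v_i),\tag{3.1}$$

with $I\subset\{1,\dots,\nu\}$ and $k_i<k$ for $i\in I$. There are finitely many tasks at each level.

Put $m_\nu(H)=\inf_{|x|>\varepsilon_\nu}|H(x)|$. For each task, the set

$$O_\tau=\{x:\ |x|>\varepsilon_\nu,\ |H(x)|<m_\nu(H)+1/(2\nu)\}$$

is open and nonempty. Choose distinct points $x_\tau\in O_\tau$. Then choose $\delta_k$ so that the balls $x_\tau+2\delta_kB$ are disjoint and lie in their respective sets $O_\tau$. Take $V_k$ and $\chi_k$ from Lemma 3.2, with $d=n$, $\delta=\delta_k$ and $\eta=1$.

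Let $z_{\tau,v}$ be the projection of $-\nu H(x_\tau+v)$ onto $B$, and define

$$g(x,k,v)=\sum_\tau\sigma_\tau\,z_{\tau,v}^T(x-x_\tau-v)\,\chi_k(x-x_\tau-v).$$

This function vanishes near $0$. At a given $x$ at most one task contributes, and that task does not depend on $v$. Lemma 3.2 gives $|\nabla g|\le2$ and $\|\nabla^2g(x,k,\mathbf v)\|_n\le2$. The stated properties of $f$ follow.

Now take a sample of large size $\nu$. Let $H_0$ be the field (3.1) in which $I$ indexes the observations that are not rare. Apply (H) at the point $2\varepsilon_\nu e_1$, where $e_1$ is a fixed unit vector. This gives $m_\nu(H_0)\le3\varepsilon_\nu$.

Add the rare observations to $I$ one at a time, in increasing order of level, obtaining $H_1,H_2,\dots$. If the $j$-th of them is $(k,v,\beta,\sigma)$, then $\tau=(\nu,H_{j-1},\sigma)$ is a task at level $k$. At $x=x_\tau+v$ we have

$$|H_j(x)|=\Big|H_{j-1}(x)+\frac{z_{\tau,v}}\nu\Big|=\Big(|H_{j-1}(x)|-\frac1\nu\Big)_+\le\Big(m_\nu(H_{j-1})-\frac1{2\nu}\Big)_+ .$$

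By induction, for each $j\ge1$ there is a point with $|x|>\varepsilon_\nu$ at which $|H_j(x)|\le(3\varepsilon_\nu-j/(2\nu))_+$. The last field is $\nabla\bar{\mathbf h}^\nu$, and its index is at least $6\nu\varepsilon_\nu$. It therefore vanishes at such a point. □

Since L($p$) implies L($p'$) for $p'<p$, Theorems 2.2, 3.3 and 3.4 establish the first two rows of the table for every $p>1$.

## 4. Asymptotics for Stochastic Programs

Minimizers can be located by comparing function values, which are more regular than gradients. The envelope exponent $q$ now affects the answer.

**Assumptions for Stochastic Programs.**

S.1 $h$ is continuously differentiable in $x$ and measurable in $s$, with $E|h(0,\mathbf s_1)|<\infty$. The gradient $f=\nabla h$ satisfies P.1–3, L($p$) and E($q$).

S.2 $C\subset U$ is compact and convex and contains $0$. For some $c>0$, $E\mathbf h(x)\ge E\mathbf h(0)+c|x|^2$ on $C$.

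S.3 $F=E\mathbf f+N_C$ satisfies M.2–3.

By dominated convergence, $\nabla E\mathbf h=E\mathbf f$. Define $\gamma_d=\frac12$ for $d\le2p$, and

$$\gamma_d=\min\Big\{\frac12,\ 1-\frac1q+\frac{p-1}{d-2p}\Big\}\quad\text{for }d>2p.$$

Then $\gamma_d>0$, and a rearrangement shows that

$$\gamma_d=\tfrac12\iff4(p-1)\ge(d-2)(2-q).\tag{4.1}$$

Let $R(x,s)=h(x,s)-h(0,s)-\nabla h(0,s)^Tx$, and let $\mathbf R^\nu(x)$ be its sample mean minus its expectation. With

$$\psi_y(x)=E\mathbf h(x)-E\mathbf h(0)-y^Tx,\qquad \mathbf y^\nu=-\Delta^\nu(0),$$

we have

$$\bar{\mathbf h}^\nu(x)-\bar{\mathbf h}^\nu(0)=\psi_{\mathbf y^\nu}(x)+\mathbf R^\nu(x).\tag{4.2}$$

We bound the remainder by interpolating between L($p$) and E($q$). Interpolation has also been used to control local envelopes in nonparametric regression; see Kuchibhotla and Patra [10].

**Proposition 4.1.** *Assume S.1.*

*(a) $\displaystyle\sup_{x\in B}\frac{|\mathbf R^\nu(x)|}{|x|^2+\nu^{-2\gamma_n}}\to0$ in probability.*

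*(b) Let $n\ge2$, $M\ge1$ and $t_\nu=\nu^{-\gamma_{n-1}}$. For any nonrandom hyperplanes $L_\nu$, the supremum of $|\mathbf R^\nu|$ over $L_\nu\cap Mt_\nu B$ is $o_P(t_\nu^2)$.*

**Proof.** Fix $d\in\{1,\dots,n\}$. Put $b=d-2p$ if $d>2p$, and $b=2(p-1)$ otherwise. In both cases,

$$b>0,\qquad b\ge d-2p,\qquad b(\gamma_d+1/q-1)\le p-1.\tag{4.3}$$

The function $R(\cdot,s)$ has Lipschitz constant $\ell(s)=2\sup_U|\nabla h(\cdot,s)|$. For $\eta\in(0,1]$, let $\Omega_\nu(\eta)$ be the event $\max_{i\le\nu}\ell(\mathbf s_i)\le\eta\nu^{1/q}$. For fixed $\eta$ its probability tends to one, by E($q$).

Fix $\varepsilon>0$. We claim that for all large $\nu$, uniformly over $\eta\in(0,1]$, radii $r\in[\nu^{-1/2},1]$, and affine subspaces $L$ of dimension $d$,

$$P\Big\{\Omega_\nu(\eta),\ \sup_{L\cap rB}|\mathbf R^\nu|>\varepsilon r^2\Big\}\le K\Big[\nu^{1-p}+\nu^{-1}+\Big(\frac{\eta\nu^{-\gamma_d}}r\Big)^b\Big].\tag{4.4}$$

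For (a), take $d=n$ and sum (4.4) over dyadic $r\in[\nu^{-\gamma_n},1]$. The sum is at most $o(1)+K\eta^b$. Let $\nu\to\infty$ and then $\eta\to0$. For (b), argue in the same way with $d=n-1$ and the single radius $Mt_\nu$.

It remains to prove (4.4). Put $p'=\min\{p,2\}$, and define $\delta$ by $(p'-1)\varepsilon/(4\delta)=3n+2$.

*Step 1: local averages.* For $0<\rho\le r/2$, let $A_\rho$ denote averaging over balls of radius $\rho$ within $L$. Taylor's formula and L($p$) give

$$\|R(x,\mathbf s_1)\|_p\le a|x|^2,\qquad\|(I-A_\rho)R(x,\mathbf s_1)\|_p\le a\rho^2,$$

the second because linear terms average to zero.

Suppose a continuous random function $X$ has $\|X(x)\|_p\le\mu$ on $L\cap(r+\rho)B$. By Jensen's inequality, $\sup_{L\cap rB}|A_\rho X|^p$ is at most $K\rho^{-d}$ times the integral of $|X|^p$ over that set. Thus

$$\Big\|\sup_{L\cap rB}|A_\rho X|\Big\|_p\le K(r/\rho)^{d/p}\mu.\tag{4.5}$$

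The averaging operators commute, so

$$A_\rho-A_{\rho/2}=A_\rho(I-A_{\rho/2})-A_{\rho/2}(I-A_\rho).$$

All points involved lie in $2rB\subset U$. By (4.5), the supremum of $|(A_\rho-A_{\rho/2})R|$ has $L^p$ norm at most $Kr^2(r/\rho)^{(d-2p)/p}$. For $\rho\in(r/4,r/2]$, (4.5) bounds the supremum of $|A_\rho R|$ itself by $Kr^2$ in $L^p$. Summing over successive doublings of $\rho$ and using (4.3), we obtain

$$E\sup_{L\cap rB}|A_\rho R(\cdot,\mathbf s_1)|^p\le Kr^{2p}(r/\rho)^b\qquad(0<\rho\le r/2).\tag{4.6}$$

*Step 2: single observations.* Take $\rho=\min\{r/2,\ \delta\nu^{1-1/q}r^2/(2\eta)\}$. On $\Omega_\nu(\eta)$, each observation satisfies $|R-A_\rho R|\le\ell\rho\le\delta\nu r^2/2$. By (4.6) and Markov's inequality,

$$P\Big\{\Omega_\nu(\eta),\ \max_{i\le\nu}\sup_{L\cap rB}|R(\cdot,\mathbf s_i)|>\delta\nu r^2\Big\}\le K\nu^{1-p}\Big[1+\Big(\frac{\eta\nu^{1/q-1}}r\Big)^b\Big].$$

By (4.3), this is bounded by the right side of (4.4).

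*Step 3: truncated sums.* Fix $x\in L\cap rB$. Let $X_i=R(x,\mathbf s_i)/r^2$ and $X_i'=X_i1\{|X_i|\le\delta\nu\}$. Since $\|X_i\|_p\le a$,

$$|EX_i-EX_i'|\le K\nu^{1-p},\qquad\operatorname{var}X_i'\le K\nu^{2-p'}.$$

Bennett's inequality (Proposition A3) gives

$$P\Big\{\Big|\sum_{i\le\nu}(X_i'-EX_i')\Big|>\frac{\varepsilon\nu}2\Big\}\le2\big(K\nu^{1-p'}\big)^{\varepsilon/(4\delta)}\le K\nu^{-3n-2}.$$

Take a union bound over a $\nu^{-3}$-net of $L\cap rB$ with at most $K\nu^{3n}$ points. On $\Omega_\nu(\eta)$, outside the event in Step 2, truncation changes no observation. Moreover, $\mathbf R^\nu$ then has Lipschitz constant at most $\nu+E\ell$. Passing from the net to the whole set costs $O(\nu^{-2})=o(r^2)$. This proves (4.4). □

**Lemma 4.2.** *Assume S.1–3, and let $M,\delta>0$. There is $\varepsilon>0$ such that, for all small $t>0$,*

$$|y|\le Mt,\quad x\in C,\quad\psi_y(x)\le\min_C\psi_y+\varepsilon t^2\quad\Longrightarrow\quad|x-u(y)|\le\delta t.$$

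**Proof.** Take $\varepsilon\le1$. By S.2, $c|x|^2-Mt|x|\le t^2$, so $|x|=O(t)$. As in Ekeland's principle, let $x'$ minimize $\psi_y+\sqrt\varepsilon\,t|\cdot-x|$ over $C$. Then $|x'-x|\le\sqrt\varepsilon\,t$, and the optimality condition gives $y'\in F(x')$ with $|y'-y|\le\sqrt\varepsilon\,t$. By Lemma 2.1, $x'=u(y')+o(t)$. The conclusion follows for small $\varepsilon$, because $u$ is homogeneous and uniformly continuous on $(M+1)B$. □

**Theorem 4.3.** *(Minimizers.) Assume S.1–3.*

*(a) Every measurable sequence of optimal solutions of (1.3) is standard if $\gamma_n=\frac12$, and is $o_P(\nu^{-\gamma_n})$ otherwise.*

*(b) There are random vectors that are local minimizers of (1.3) with probability tending to one, and that are standard if $\gamma_{n-1}=\frac12$ and $o_P(\nu^{-\gamma_{n-1}})$ otherwise.*

**Proof.** (a) Comparison with the feasible point $0$ gives $c|\mathbf x^\nu|\le\sup_U|\Delta^\nu|$. Hence $\mathbf x^\nu\to0$ almost surely. By (4.2) and Proposition 4.1(a), the same comparison gives

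$$c|\mathbf x^\nu|^2\le|\mathbf y^\nu||\mathbf x^\nu|+o_P(1)\big(|\mathbf x^\nu|^2+\nu^{-2\gamma_n}\big).$$

Thus $\mathbf x^\nu=O_P(\nu^{-1/2})+o_P(\nu^{-\gamma_n})$, which settles the case $\gamma_n<\frac12$.

Suppose $\gamma_n=\frac12$. Minimizers of $\psi_y$ over $C$ have norm at most $|y|/c$. So $\mathbf R^\nu$ is $o_P(1/\nu)$ both at $\mathbf x^\nu$ and at the minimizers of $\psi_{\mathbf y^\nu}$. It follows that $\mathbf x^\nu$ minimizes $\psi_{\mathbf y^\nu}$ to within $o_P(1/\nu)$. Lemma 4.2 shows that it is standard.

(b) For $n=1$, part (a) applies. Let $n\ge2$, put $t=\nu^{-\gamma_{n-1}}$, and fix $\delta>0$.

If $\gamma_{n-1}<\frac12$, let $Q=[-\delta t,\delta t]^n$. Apply Proposition 4.1(b) to its faces. The left side of (4.2) is then at least $c\delta^2t^2-o_P(t^2)$ on $C\cap\partial Q$. With probability tending to one, a minimizer of $\bar{\mathbf h}^\nu$ over $C\cap Q$ is interior to $Q$, and so is a local minimizer over $C$.

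If $\gamma_{n-1}=\frac12$, fix $M$ and take $\varepsilon$ from Lemma 4.2. Let $\{z_j\}\subset MB$ be a finite net of $MB$ with mesh $c\varepsilon/(4M)$. Let $x_j$ minimize $\psi_{tz_j}$ over $C$, and put $Q_j=x_j+[-3\delta t,3\delta t]^n$. These objects are nonrandom and lie within $O(t)$ of $0$. By Proposition 4.1(b), $\mathbf R^\nu=o_P(t^2)$ uniformly at the points $x_j$ and on the boundaries $\partial Q_j$.

When $|\mathbf y^\nu|\le Mt$, choose $tz_j$ nearest to $\mathbf y^\nu$. The minimizers of both $\psi_{tz_j}$ and $\psi_{\mathbf y^\nu}$ have norm at most $Mt/c$, so

$$\psi_{\mathbf y^\nu}(x_j)-\min_C\psi_{\mathbf y^\nu}\le|\mathbf y^\nu-tz_j|\,\frac{2Mt}c\le\frac{\varepsilon t^2}2.$$

By Lemma 4.2, $x_j$ is within $\delta t$ of $u(\mathbf y^\nu)$. Points of $C\cap\partial Q_j$ are then at distance at least $2\delta t$ from $u(\mathbf y^\nu)$. By the same lemma, $\psi_{\mathbf y^\nu}$ exceeds its minimum there by more than $\varepsilon t^2$. Outside an event of vanishing probability, a minimizer of $\bar{\mathbf h}^\nu$ over $C\cap Q_j$ is therefore interior to $Q_j$. It lies within $(3\sqrt n+1)\delta t$ of $u(\mathbf y^\nu)$.

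In both cases, select these minimizers measurably, and let $\delta\to0$ and $M\to\infty$ sufficiently slowly with $\nu$. □

Both exponents are optimal.

**Theorem 4.4.** *(Lower Bounds.) Let $C\subset U$ be any compact convex neighborhood of $0$. In each case below there are a constant $\kappa$ and a problem satisfying S.1–3, with $E\mathbf h$ strongly convex and of class $C^2$, for which the stated bound holds almost surely for all large $\nu$.*

*(a) If $\gamma_n<\frac12$, every optimal solution has $|x|\ge\nu^{-\gamma_n}(\log\nu)^{-\kappa}$. Here $h(\cdot,s)$ is $C^\infty$ and $\operatorname{cov}\nabla h(0,\mathbf s_1)=I$.*

*(b) If $\gamma_{n-1}<\frac12$, every local minimizer has $|x|\ge\nu^{-\gamma_{n-1}}(\log\nu)^{-\kappa}$. Here each $\nabla h(\cdot,s)$ is Lipschitz and $\nabla h(0,s)=0$.*

**Proof.** Let $d=n$ in (a) and $d=n-1$ in (b). Then $b=d-2p$ is positive. Put

$$\pi_k=k^22^{-k},\qquad\alpha_k=\big(k^42^{k(p-1)}\big)^{-1/b},\qquad r_k=k^{-4}2^{k(1/q-1)}\alpha_k=k^{-4-4/b}\,2^{-k\gamma_d}.$$

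An observation has level $k$ with probability $\pi_k$ for $k\ge k_0$, and level $0$ otherwise. We take $k_0$ so large that this defines a probability law, and that $\alpha_k\le\frac12$ and $3r_kB\subset C$ for $k\ge k_0$.

Fix a smooth radial function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $\frac12B$ and vanishes outside $B$. At level $0$ let $g=0$. At level $k\ge k_0$, define

$$g(x,s)=2^{k+2}r_k^2\,\chi\Big(\frac{x-v}{\alpha_kr_k}\Big)\quad\text{in (a)},$$

$$g(x,s)=2^{k+2}|x|^2\,\chi\Big(\frac x{r_k}\Big)\chi\Big(\frac{x/|x|-v}{\alpha_k}\Big),\quad g(0,s)=0,\quad\text{in (b)}.$$

In (a), $v$ is uniform on the shell $r_k\le|v|\le2r_k$. In (b), it is uniform on the unit sphere. Let $\beta$ be uniform on $\{\pm1\}^n$ and $\zeta$ uniform on $[-1,1]$, both independent of $(k,v)$. The objectives are

$$h=\tfrac12|x|^2-\beta^Tx-g\quad\text{in (a)},\qquad h=\tfrac12(1+\zeta)|x|^2-g\quad\text{in (b)}.$$

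*Verification of the assumptions.* In both cases $\nabla g(0,s)=0$. At level $k$ and for $x\ne0$,

$$|\nabla g|\le K2^kr_k/\alpha_k=K2^{k/q}k^{-4},\qquad|\nabla^2g|\le K2^k\alpha_k^{-2},$$

$$P\{\nabla^2g(x,\mathbf s)\ne0\mid\mathbf k=k\}\le K\alpha_k^d.$$

The first bound gives E($q$), since $\sum k^{2-4q}<\infty$. Let $m_k^p=\sup_{x\ne0}E[\,|\nabla^2g(x,\mathbf s)|^p\mid\mathbf k=k]$. The other two bounds give

$$\pi_km_k^p\le Kk^22^{k(p-1)}\alpha_k^b=Kk^{-2}.$$

Summing over $k$ and integrating along segments yields L($p$).

Enlarge $k_0$ so that $\sum\pi_km_k\le(\sum\pi_km_k^p)^{1/p}\le\frac12$. The conditional mean of $g$ at each level is smooth; in (b) it is a constant times $|x|^2\chi(x/r_k)$. Hence $Eg$ is $C^2$, with $\nabla Eg(0)=0$ and $|\nabla^2Eg|\le\frac12$. Thus $E\mathbf h$ is strongly convex with minimizer $0$, which gives S.2. The inverse function theorem gives S.3.

*The levels in the sample.* The probability that level $k$ is absent from the first $2^{k-1}$ observations is at most $e^{-k^2/2}$. The probability that a level above $k'=k+\lceil6\log_2k\rceil$ occurs among the first $2^k$ is $O(k^{-4})$. So almost surely, for large $k$ and $2^{k-1}<\nu\le2^k$, the sample contains an observation $\mathbf s_j$ of level $k$ and none of level above $k'$.

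Put $\rho=r_{k'}/2$. For a suitable $\kappa$ and all large $\nu$, we have $\rho\ge\nu^{-\gamma_d}(\log\nu)^{-\kappa}$. It suffices to exclude the ball $|x|<\rho$.

*Case (a).* Let $\bar\beta$ be the sample mean of $\beta$. Since $\gamma_n<\frac12$, Hoeffding's inequality gives $|\bar\beta|\le r_k/2$ eventually, almost surely. For $|x|<\rho$, every $g(x,\mathbf s_i)$ vanishes, so

$$\bar{\mathbf h}^\nu(x)\ge-\tfrac12|\bar\beta|^2>-r_k^2.$$

At the feasible point $\mathbf v_j$, using $g\ge0$ for the other observations, we find

$$\bar{\mathbf h}^\nu(\mathbf v_j)\le2r_k^2+2r_k|\bar\beta|-2^{k+2}r_k^2/\nu\le-r_k^2.$$

Hence no optimal solution lies in the ball.

*Case (b).* Let $\bar\zeta$ be the sample mean of $\zeta$. For $0<|x|<\rho$,

$$\bar{\mathbf h}^\nu(x)=|x|^2\big[\tfrac12(1+\bar\zeta)-\Psi(x/|x|)\big],$$

where $\Psi$ is a $C^\infty$ function on the sphere that is independent of $\bar\zeta$. Since $\Psi(\mathbf v_j)\ge4$, the origin is not a local minimizer.

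At any other stationary point in the ball, the radial and tangential derivatives both vanish. This makes $\frac12(1+\bar\zeta)$ a critical value of $\Psi$. By Sard's theorem the critical values form a null set, and $\bar\zeta$ has a density. Almost surely, therefore, this happens for no $\nu$. □

Together with (4.1), Theorems 4.3 and 4.4 establish the last two rows of the table.

**Remark.** The example in Theorem 4.4(b) has zero covariance at $x^*$, as the assumptions of [9] permit. We do not know whether requiring a nonsingular covariance would change the last row. It does not change the other three.

## Appendix

We state here the inequalities used above. All of them are classical.

**Proposition A1.** *Let $p>1$, and let $Y_i$ be independent, identically distributed, centered vectors in $\mathbb R^m$. With $\theta=\min\{\frac12,1-\frac1p\}$ and $K$ depending only on $p$ and $m$,*

$$\Big\|\frac1\nu\sum_{i\le\nu}Y_i\Big\|_p\le K\nu^{-\theta}\|Y_1\|_p .$$

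**Proof.** The Marcinkiewicz–Zygmund inequality [3, Section 10.3] gives $E|\sum Y_i|^p\le KE(\sum|Y_i|^2)^{p/2}$. Use subadditivity of the power $p/2$ when $p\le2$, and convexity when $p\ge2$. □

**Proposition A2.** *(Kolmogorov.) Suppose a compact set $\Sigma$ has $\delta$-nets with at most $K_0\delta^{-d}$ points for all $\delta\le1$, and let $p>d$. Let $X$ be a continuous random function on $\Sigma\cup\{0\}$, with $X(0)=0$ and $\|X(v)-X(v')\|_p\le\eta|v-v'|$. Then $\|\sup_\Sigma|X|\|_p\le K\eta$, where $K$ depends only on $\Sigma$, $d$ and $p$.*

**Proof.** Link each point of the $2^{-j}$-net to a nearest point of the preceding net. The largest increment over these links has $L^p$ norm at most $K\eta2^{-j(1-d/p)}$. The maximum over the initial net has norm at most $K\eta$. Sum over $j$ and use continuity. □

**Proposition A3.** *(Hoeffding and Bennett; see [1, Chapter 2].) Let $Y_1,\dots,Y_\nu$ be independent, centered real variables with $|Y_i|\le b$ and $\sum EY_i^2\le V$. For $t>0$,*

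$$P\Big\{\Big|\sum Y_i\Big|\ge t\Big\}\le2\min\Big\{e^{-t^2/(2\nu b^2)},\ \Big(\frac{eV}{bt}\Big)^{t/b}\Big\}.$$
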